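\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dv}{div}
\newcommand{\bn}{\mathbf n}
\newcommand{\bt}{\boldsymbol\tau}

\begin{document}
\title{\bf Streamline chirality and the Reynolds number dependence of the modified shift-splitting preconditioner for planar Oseen problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} The modified generalized shift-splitting (MGSS) preconditioner is analyzed for the singular Oseen system in a smooth planar domain as the viscosity $\nu$ tends to zero. The wind is fixed, smooth, tangent to the boundary and nonzero there. The finite elements are stable and conforming, with mesh size $h\le\nu$. The shifts are bounded by fixed multiples of $A+A^T$ and of the pressure mass matrix, and the preconditioner is applied exactly. If no boundary component is a circle, then for an open dense set of winds full GMRES reaches a given tolerance in $O(\nu^{-\varepsilon})$ steps for every $\varepsilon>0$, uniformly in $h$, in the norm defined by the shift. The reason is a geometric invariant of a closed streamline, the integral of its curvature against the differential of the inverse speed. Under a nondegeneracy condition at stagnation points, zeros of this invariant of order at most $m$ allow at most $O(\nu^{-(m-1)/(4m)-\varepsilon})$ small singular values of the preconditioned matrix. The exponent $(m-1)/(4m)$ is sharp. With a mass matrix as velocity shift, every such wind gives at least $c\nu^{-1/2}$ small singular values on sufficiently fine meshes. The upper bounds also hold for the augmented Lagrangian Schur complement with a fixed augmentation parameter.

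\section{Introduction}

A stable discretization of the Oseen equations
\[
-\nu\Delta u+w\cdot\nabla u+\nabla p=f,\quad \dv u=0\quad\text{in }D\subset\mathbb R^2,\qquad u=0\quad\text{on }\partial D,
\]
leads to the saddle point problem
\begin{equation}\label{sys}
\mathcal Az\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=b.
\end{equation}
Here $A+A^T$ is positive definite, and $B$ is rank deficient because constant pressures have no gradient. The system is assumed to be consistent. The main difficulty in preconditioning it is the dependence on the Reynolds number $1/\nu$.

Bai, Yin and Su \cite{BYS} introduced the shift-splitting preconditioner. Cao, Du and Niu \cite{CDN} applied it to saddle point problems, and Cao, Li and Yao \cite{CLY} studied the generalized shift-splitting (GSS), which has two scalar shifts. Salkuyeh and Rahimian \cite{SR} considered the MGSS preconditioner
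\[
\mathcal K=\Omega+\mathcal A,\qquad \Omega=\begin{pmatrix}H&0\\0&Q\end{pmatrix},
\]
with symmetric positive definite $H$ and $Q$. They proved semi-convergence of the stationary iteration. In experiments with enclosed flows, the choice $H=\alpha(A+A^T)$ did much better than GSS on fine grids. Their eigenvalue bounds away from zero need a symmetric $A$, so they do not describe the effect of convection.

For $H=0$ and $Q=\gamma^{-1}M_p$, where $M_p$ is the pressure mass matrix, one obtains the augmented Lagrangian method. Benzi and Olshanskii \cite{BO1,BO2} proved bounds independent of $\nu$ for the corresponding block preconditioner when $\gamma$ is of order $1/\nu$. They observed, however, that a fixed $\gamma$ already gives iteration counts almost independent of $\nu$. This gap between theory and computation is also discussed in \cite{FMW}. The eigenvalue bounds of \cite{BO1,OZ} degenerate like a power of $\nu$ for fixed $\gamma$, and the GMRES analysis of Chen and Greif \cite{CG} requires a small skew-symmetric part. For a different preconditioner, Elman, Silvester and Wathen \cite{ESW} related the dependence on $\nu$ to a slowly growing set of outlying eigenvalues.

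In this paper we show that, for fixed parameters, the number of outlying singular values is governed by the shape of the streamlines. To a closed streamline with curvature $\kappa$ we attach its \emph{chirality}
\[
\chi=\oint\kappa\;d\Big(\frac1{|w|}\Big).
\]
We work in a smooth domain, with a fixed smooth wind that is tangent to the boundary and does not vanish there, and with $h\le\nu$. The shifts satisfy $H\preceq\alpha(A+A^T)$ and $Q\preceq\beta M_p$. Put $\vartheta_m=(m-1)/(4m)$. The results are as follows.
\begin{itemize}
\item Suppose that the stagnation points are nondegenerate in the sense of Definition \ref{adm} and that the zeros of $\chi$ have order at most $m$. Then the number of small singular values of $\mathcal K^{-1}\mathcal A$ and the number of full GMRES steps are $O(\nu^{-\vartheta_m-\varepsilon})$ (Theorems \ref{upper} and \ref{gmres}).
\item If no boundary component is a circle, these hypotheses hold with $m=1$ for an open dense set of winds. For these winds the iteration count grows more slowly than any power of the Reynolds number (Theorem \ref{generic}).
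\item When the shifts equal their upper bounds, a zero of order $m\ge2$ produces at least $c\nu^{-\vartheta_m}$ small singular values. A velocity shift of GSS type produces at least $c\nu^{-1/2}$ of them for every wind, on sufficiently fine meshes (Theorems \ref{lower} and \ref{gss}).
\end{itemize}
To our knowledge, no subpolynomial bound was previously known for recirculating winds with fixed parameters.

The effect is due to the pressure. In scalar convection--diffusion, every function that is constant on closed streamlines is annihilated by convection \cite{RY,DJS}. For divergence-free fields an operator of order $-1$ survives on the analogous modes, and its coefficient is $\chi$. Averaging a lower order symbol over closed orbits is an idea familiar from Weinstein's work \cite{W}. The passage from singular values to GMRES uses a bound of Moret \cite{M}.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_s$ for the Sobolev norm of order $s$. On $D$, the norm $\|\cdot\|_{-1}$ is dual to $H^1_0$. Finite element functions are identified with their coefficient vectors, and $\|z\|_\Omega^2=z^T\Omega z$. The relation $\preceq$ is the usual order of symmetric matrices. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ refer to the $\Omega$-inner product and are continued by zeros. Positive constants $c$ and $C$ may depend on the domain, the wind and all fixed parameters, but not on $\nu$ or $h$.

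Section \ref{S2} describes the setting. Section \ref{S3} contains the main analytic estimate. The singular values are counted in Section \ref{S4}, GMRES and generic winds are treated in Section \ref{S5}, and Section \ref{S6} concludes.

\section{The MGSS preconditioner for the Oseen problem}\label{S2}

Let $D\subset\mathbb R^2$ be bounded and connected, with $C^\infty$ boundary. Let $\mathcal W$ be the set of $\Psi\in C^\infty(\overline D)$ that are constant on each boundary component and have $\nabla\Psi\ne0$ on $\partial D$. It carries the $C^\infty$ topology. For $\Psi\in\mathcal W$ put
\[
w=\nabla^\perp\Psi=(-\partial_2\Psi,\partial_1\Psi),\qquad U=|w|,\qquad L=w\cdot\nabla,\qquad N=\dv L\nabla .
\]
The operator $L$ is skew-symmetric. If one of $\psi,\theta$ has compact support, then
\begin{equation}\label{weak}
(L\nabla^\perp\psi,\nabla^\perp\theta)=(\psi,N\theta)=-(N\psi,\theta).
\end{equation}

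Let $V_h\subset H^1_0(D)^2$ and $P_h\subset L^2(D)$ be finite dimensional, with $1\in P_h$. We assume that there is a linear map $\Pi_h:H_0^1(D)^2\to V_h$ such that
\begin{equation}\label{fe}
\begin{gathered}
(\dv(v-\Pi_hv),q_h)=0\quad(q_h\in P_h),\qquad \|v-\Pi_hv\|+h\|\nabla\Pi_hv\|\le Ch\|\nabla v\|,\\
\inf_{q_h\in P_h}\|q-q_h\|\le Ch\|q\|_1 .
\end{gathered}
\end{equation}
This holds for inf-sup stable conforming pairs with first order approximation properties when $D$ is represented exactly: take the discrete Stokes projection and use the Aubin--Nitsche argument \cite{GR}. We always assume $0<h\le\nu\le1$. Any other fixed bound on $h/\nu$ only changes the constants.

The matrices $A$ and $B$ represent the forms
\[
\mathfrak a(u,v)=\nu(\nabla u,\nabla v)+(Lu,v)\qquad\text{and}\qquad-(q,\dv v).
\]
The mass matrices are $M_u$ and $M_p$. Unless stated otherwise, the shifts satisfy
\begin{equation}\label{shift}
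0\prec H\preceq\alpha(A+A^T),\qquad 0\prec Q\preceq\beta M_p,
\end{equation}
with arbitrary fixed $\alpha,\beta>0$. For nodal bases on quasi-uniform meshes, this includes the pressure shift $\alpha'I+\beta'BB^T$ of \cite{SR} when $\alpha'h^{-2}$ and $\beta'$ are bounded.

By \eqref{fe}, the null spaces of $\mathcal A$ and $\mathcal A^T$ consist of the constant pressures. Let $Z$ be the $\Omega$-orthogonal complement of this null space. The matrix $\mathcal T=\Omega^{-1}\mathcal A$ maps $Z$ bijectively onto itself, and
\begin{equation}\label{energy}
(\mathcal Tz,z)_\Omega=\nu\|\nabla u\|^2,\qquad z=(u;p).
\end{equation}
All preconditioned residuals of \eqref{sys} lie in $Z$. From now on $\mathcal T$ and the preconditioned matrix
\[
\mathcal C=\mathcal K^{-1}\mathcal A=(I+\mathcal T)^{-1}\mathcal T
\]
are restricted to $Z$. By \eqref{energy}, $\|\mathcal Cz\|_\Omega\le\min\{\|z\|_\Omega,\|\mathcal Tz\|_\Omega\}$.

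Where $U\ne0$, put $\bn=\nabla\Psi/U$, $\bt=w/U$ and $\kappa=\dv\bn$. Then $L\bn=\kappa w$ and $L\bt=-\kappa\nabla\Psi$. A \emph{band} is an annulus filled by closed streamlines on which $U\neq0$. We label them by $y=\Psi$ and parametrize them by the time $t$, so that $dt=ds/U$ and $dx=dy\,dt$. The period is $T(y)$.

\begin{definition}
The \emph{chirality} of a closed streamline is $\chi(y)=\oint\kappa\,L(1/U)\,dt$.
\end{definition}

Suppose that the critical points of $\Psi$ are nondegenerate and have distinct values. Then the component of a level set that contains a critical point is either a single point (a centre) or a figure eight through a saddle. Removing these components leaves finitely many bands. One band ends at each centre and three end at each figure eight. Two of these three tend to one lobe each, and we call their ends \emph{one-sided}. The third tends to the whole figure eight and passes through two opposite corners of the saddle. We call its end, and every end at a centre, \emph{balanced}.

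\begin{definition}\label{adm}
A function $\Psi\in\mathcal W$ is \emph{admissible of order} $m\ge1$ if the following hold.
\begin{enumerate}
\item[(a)] Its critical points are nondegenerate and have distinct values.
\item[(b)] As $y$ tends to a critical value $y_*$, we have $\liminf|\chi(y)|>0$ at each balanced end and $\liminf|y-y_*|^{1/2}|\chi(y)|>0$ at each one-sided end.
\item[(c)] Every zero of $\chi$, including any on $\partial D$, has order at most $m$.
\end{enumerate}
\end{definition}

\begin{lem}\label{ident}
On a band, for smooth $a(x)$ and $f(y)$,
\[
N\big(af(\Psi)\big)=(N_2a)f''(\Psi)+(N_1a)f'(\Psi)+(Na)f(\Psi),
\]
where $N_2a=UL(Ua)$ and $N_1a=\dv L(a\nabla\Psi)+\nabla\Psi\cdot L\nabla a$. The equation $N_2a=b$ has a smooth solution whenever $b$ is smooth and $\oint bU^{-1}dt\equiv0$. Moreover, for smooth $d(y)$,
\begin{equation}\label{id1}
N_2\big(d(\Psi)/U\big)=0,\qquad \oint U^{-1}N_1\big(d(\Psi)/U\big)\,dt=-2d\chi,
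\end{equation}
and
\begin{equation}\label{id2}
\oint r_0\,dt=-2\chi,\qquad\text{where}\quad r_0=\frac{\nabla^3\Psi(w,w,w)}{2U^4}.
\end{equation}
\end{lem}
\begin{proof}
The first formula follows from $L\Psi=0$, and $N_2a=b$ is solved by integration in $t$. Since $N_2(1/U)=0$, we have $N_1(d(\Psi)/U)=d(\Psi)N_1(1/U)$. Next,
\[
N_1(1/U)=\dv(\kappa w)+U\bn\cdot L\nabla(1/U)=L\kappa+U\bn\cdot L\nabla(1/U).
\]
Divide by $U$ and integrate by parts in $t$. Each of the two terms gives $-\chi$, which proves \eqref{id1}. Differentiating $\Psi=y$ three times with respect to arc length gives $\nabla^3\Psi(\bt,\bt,\bt)=3\kappa U_s+\kappa_sU$. Hence
\[
2\oint r_0\,dt=\oint\big(3\kappa U_sU^{-2}+\kappa_sU^{-1}\big)\,ds=-3\chi-\chi.\qedhere
\]
\end{proof}

\section{An estimate for the stream function}\label{S3}

Throughout this section $\Psi$ is admissible of order $m$. For $0<\delta\le1$, let $\mathcal U_\delta$ be the set of $\psi\in H^2(D)$ such that
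\begin{gather}
\|\psi\|+\|L\psi\|+\delta\|\psi\|_2\le1,\label{U1}\\
|(\psi,N\theta)|\le\|\theta\|+\delta\|\theta\|_2\qquad\text{for all }\theta\in C_c^\infty(D).\label{U2}
\end{gather}
In Section \ref{S4}, $\psi$ will be the stream function of a discrete velocity and $\delta=\sqrt\nu$. We show that a few homogeneous linear conditions force $\psi$ to be small. We write $X\lesssim Y$ for $X\le C\ell^CY$, where $\ell=\log(2/\delta)$ and $C$ is independent of $\delta$ and of the scale $\eta$ used below.

On an open interval $I$ of length $3\eta$ we use $\partial=\eta\,d/dy$ and $[f]_j=\sum_{i\le j}\|\partial^if\|_{L^2(I)}$.

\begin{lem}\label{oned}
Fix $J\ge2$ and $s\in\{0,1\}$. Let $\zeta\in C_c^\infty(I)$ and $\mathcal D=\sum_{j=0}^Jc_j\partial^{J-j}$, where $|1/c_0|\lesssim1$ and $|\partial^i\zeta|+|\partial^ic_j|\lesssim1$ for each $i,j$. Let $M\ge K\ge1$, $\mu>0$ and $\Theta\ge0$. Suppose that $G\in H^{2-s}(I)$ satisfies, for all $f\in C_c^\infty(I)$,
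\begin{gather}
\Big|\int Gf\Big|\lesssim[f]_s,\qquad \|\partial^{2-s}G\|\lesssim\mu^{-1},\label{G1}\\
\Big|\int G\,\mathcal Df\Big|\lesssim K\big([f]_{J+s-1}+\mu[f]_{J+s+1}\big)+\Theta[f]_s.\label{G2}
\end{gather}
There are at most $2M+1$ linear conditions on $G$, depending only on $I,\zeta,M$, under which $\zeta G=\partial^sg$ with $g$ compactly supported in $I$ and
\[
\|g\|\lesssim(K/M)^{1/2}+\Theta M^{-J}.
\]
\end{lem}
\begin{proof}
By scaling take $\eta=1$, and regard $I$ as an arc of $\mathbb R/2\pi\mathbb Z$. We require that the Fourier coefficients of $\zeta G$ with frequency of modulus less than $M$ vanish. For a trigonometric polynomial $f$,
\[
\|\mathcal D(\zeta f/c_0)-\zeta f^{(J)}\|_s\lesssim\|f\|_{J+s-1}.
\]
By \eqref{G1} and \eqref{G2}, the integral $\int\zeta Gf^{(J)}$ is therefore bounded by the right side of \eqref{G2}, with the norms taken on the circle. Let $G_k$ be the part of $\zeta G$ with frequencies of modulus in $[k,2k)$. The choice $f^{(J)}=G_k$ gives
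\[
k^{-s}\|G_k\|\lesssim K/k+K\mu k+\Theta k^{-J}.
\]
By \eqref{G1} and interpolation, $\|\zeta G\|_{2-s}\lesssim1+\mu^{-1}$. Thus also $k^{-s}\|G_k\|\lesssim(1+\mu^{-1})k^{-2}$. Since
\[
\min\{K\mu k,\ \mu^{-1}k^{-2}\}\le(K/k)^{1/2},
\]
summation over $k=M,2M,4M,\dots$ gives the stated bound for $\|\zeta G\|_{-s}$. If $s=1$, then $\zeta G$ has mean zero, so it has a primitive $g$ supported in $I$. This primitive vanishes on half of the circle, and hence $\|g\|\le C\|\zeta G\|_{-1}$.
\end{proof}

\begin{lem}\label{regular}
Let $\mathcal B\subset\overline D$ be a compact band and $\varepsilon>0$. For small $\delta$ there are $\lesssim\delta^{-2\vartheta_m-\varepsilon/2}$ linear conditions under which every $\psi\in\mathcal U_\delta$ satisfies $\|\psi\|_{L^2(\mathcal B)}\le\varepsilon$.
\end{lem}
\begin{proof}
Expand $\psi$ in a Fourier series in the angle $2\pi t/T$. Since $\|L\psi\|\le1$, the modes above a fixed order have total norm at most $\varepsilon/2$. It remains to make finitely many moments
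\[
\psi_b(y)=\oint\psi\,b\,dt,\qquad b\in C^\infty(\mathcal B),
\]
small in $L^2(dy)$. By \eqref{U1}, $\|\psi_b\|+\delta\|\psi_b''\|\le C$.

Fix $b$ and put $d=-\frac12\oint bU^{-1}dt$. By Lemma \ref{ident} there is a smooth $a$ with $\chi b=N_1(d/U)+N_2a$. For compactly supported $f$, put $\theta=(d/U)f'(\Psi)+af(\Psi)$. Then $N\theta=\chi bf''+O(|f|+|f'|)$, and \eqref{U2} gives
\begin{equation}\label{moment}
\Big|\int\chi\psi_bf''\,dy\Big|\le C\big(\|f'\|+\delta\|f'''\|\big).
\end{equation}

Cut the $y$-interval at the finitely many zeros of $\chi$. Put
\[
\eta_0=\delta^{1/(2m)},\qquad K=\eta_0^{1-m}=\eta_0\delta^{-1/2}=\delta^{-2\vartheta_m}.
\]
Divide the points within distance $\eta_0$ of an endpoint into $O(K/\varepsilon_1)$ intervals of length at most $\varepsilon_1\delta^{1/2}$. On each of them require $\psi_b$ to be orthogonal to affine functions. The norm of $\psi_b$ on this set is then at most $C\varepsilon_1^2$, which is as small as needed for a suitable fixed $\varepsilon_1$.

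Cover the other points by $O(\ell)$ intervals $I$ of length $3\eta\ge c\eta_0$, each at a distance comparable to $\eta$ from the nearest endpoint. Take a subordinate partition of unity $\zeta$ with $|\partial^i\zeta|\le C_i$. On such an interval, $\chi_I=\inf_I|\chi|\ge c\eta^m$ and $|\partial^i\chi|\le C_i\chi_I$. In particular $\eta/\chi_I\le CK$. By \eqref{moment}, Lemma \ref{oned} applies with
\[
G=\psi_b,\quad s=0,\quad J=2,\quad\mathcal D=(\chi/\chi_I)\partial^2,\quad\mu=\delta\eta^{-2},\quad\Theta=0.
\]
With $M=K\delta^{-\varepsilon/2}$ it gives $\|\zeta\psi_b\|\lesssim\delta^{\varepsilon/4}$. Summing over the intervals completes the proof.
\end{proof}

We now turn to a critical point, placed at $x=0$ with $\Psi(0)=0$. Let $D_\rho$ be the component of $\{|\Psi|<\rho\}$ that contains it. Fix $\rho$ so small that $\overline{D_{5\rho}}$ lies in $D$, contains no other critical point, and satisfies the lower bounds of Definition \ref{adm}(b). Then $c|x|\le U\le C|x|$ on $D_{5\rho}$.

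For $\delta^4\le\eta\le\rho$, let $\mathcal B$ be a component of $\{\eta<|\Psi|<4\eta\}$ in $D_{5\rho}$, and let $I$ be its $y$-interval. Functions $f\circ\Psi$ on $\mathcal B$ are extended by zero. Morse coordinates show that on $\mathcal B$
\begin{equation}\label{band}
U\ge c\sqrt\eta,\qquad c\le T\le C\ell,\qquad \oint U^{-2}dt\ge c/\eta .
\end{equation}
Put $\chi_\eta=1$ at a balanced end and $\chi_\eta=\eta^{-1/2}$ at a one-sided end. Then $|\chi|\ge c\chi_\eta$ on $I$.

For an integer $d\ge0$, let $\mathcal S_d$ be the space of functions $gU^{-2q}$, where $q\ge0$ is an integer, $g$ is smooth and $g=O(|x|^{2q-d})$. Write $\bar r(y)=\oint r\,dt$.

\begin{lem}\label{aver}
If $r\in\mathcal S_d$, then $|\partial^i\bar r|\lesssim\eta^{-d/2}$ on $I$ for each $i$. If $d=2j+1$, then $|\partial^i\bar r|\lesssim\chi_\eta\eta^{-j}$. Moreover, for $g\in H_0^1(I)$,
\begin{equation}\label{neg}
\|g'\circ\Psi\|_{H^{-1}(\mathbb R^2)}\lesssim\eta^{-1/2}\|g\|.
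\end{equation}
\end{lem}
\begin{proof}
By the divergence theorem, $d\bar r/dy=\oint\dv(rU^{-2}\nabla\Psi)\,dt$. The new integrand lies in $\mathcal S_{d+2}$, so it suffices to take $i=0$. The first bound follows from \eqref{band}, and it gives the second at a one-sided end.

At a balanced end, use Morse coordinates $\tilde x$ in a small disc. The part of the streamline in this disc is invariant under $\tilde x\mapsto-\tilde x$. The form $dt$ is the time form of the quadratic Hamiltonian multiplied by a smooth Jacobian. If $d$ is odd, the product of $r$ and this Jacobian is an odd homogeneous function of degree $-d$ plus $O(|\tilde x|^{1-d})$. The odd part integrates to zero, and the rest contributes $\lesssim\eta^{-j}$. The part of the streamline outside the disc contributes $O(1)$.

Finally, for $v\in H^1(\mathbb R^2)$,
\[
|(g'\circ\Psi,v)|=|(g\circ\Psi,\dv(vU^{-2}\nabla\Psi))|\le C\|U^{-1}g\circ\Psi\|\big(\|\nabla v\|+\|v/U\|_{L^2(\mathcal B)}\big).
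\]
The planar Hardy inequality, with weight $|x|^{-2}\log^{-2}|x|$ near zero, gives $\|v/U\|_{L^2(\mathcal B)}\le C\ell\|v\|_1$. Now use \eqref{band}.
\end{proof}

The next step is a change of unknown that removes the effect of the pressure up to order $-1$. Extend $\Psi$ to a function in $C_c^\infty(\mathbb R^2)$, put $\Lambda=(1-\Delta)^{1/2}$, and define $R$ by
\begin{equation}\label{conj}
N=-\Lambda(L+R)\Lambda .
\end{equation}
We use the standard calculus of pseudodifferential operators \cite{T}.

\begin{lem}\label{wkb}
The operator $R$ is a classical pseudodifferential operator of order $-1$. There are $r_j\in\mathcal S_{2j+1}$, with $r_0$ as in \eqref{id2}, such that for every fixed $J$ and all $f\in C_c^\infty(I)$,
\begin{equation}\label{exp}
\Big\|R\big(f^{(J+1)}\circ\Psi\big)-\sum_{j=0}^Jr_j\,f^{(J-j)}\circ\Psi\Big\|\lesssim\eta^{-J-3/2}[f]_1 .
\end{equation}
\end{lem}
\begin{proof}
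Direct calculation gives $N=\frac12(L\Delta+\Delta L)-\frac12(\Delta w)\cdot\nabla$. Hence
\[
\Lambda R\Lambda=\tfrac12[\Lambda,[\Lambda,L]]+\tfrac12(\Delta w)\cdot\nabla-L.
\]
With $\hat\xi=\xi/|\xi|$, the double commutator has order one and principal symbol $-i(\hat\xi\cdot\nabla)^2w\cdot\xi$. Thus $R$ has order $-1$, and its symbol $\mathsf r$ has principal part
\begin{equation}\label{symb}
i|\xi|^{-2}\Big(\tfrac12(\hat\xi^\perp\cdot\nabla)^2w\cdot\xi-w\cdot\xi\Big).
\end{equation}
The formula $R=-\Lambda^{-1}N\Lambda^{-1}-L$ contains two factors $\Lambda^{-1}$. Therefore each homogeneous term of $\mathsf r$ is a polynomial in $\xi$ divided by an even power of $|\xi|$.

We apply the asymptotic expansion lemma \cite[Ch.~VIII]{T}. If $a\in C_c^\infty$ and $\nabla\Psi\ne0$ on its support, it states that, as $|\lambda|\to\infty$,
\[
e^{-i\lambda\Psi}R(ae^{i\lambda\Psi})(x)\sim\sum_\iota\frac1{\iota!}\partial_\xi^\iota\mathsf r(x,\lambda\nabla\Psi(x))\,(-i\partial_{x'})^\iota\big[a(x')e^{i\lambda\Psi^\sharp(x,x')}\big]_{x'=x},
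\]
where $\Psi^\sharp=\Psi(x')-\Psi(x)-\nabla\Psi(x)\cdot(x'-x)$. The remainders are uniform for bounded sets of symbols, amplitudes and phases with $|\nabla\Psi|$ bounded below. Collecting powers gives $\sum_j(i\lambda)^{-1-j}R_ja$ with differential operators $R_j$. These are the same for both signs of $\lambda$, because the terms of $\mathsf r$ are rational in $\xi$.

Put $r_j=R_j1$. Consider a term arising from the part of $\mathsf r$ of degree $-1-l$, in which $k$ factors $\lambda$ come from the exponential. Then $2k\le|\iota|$ and $j=l+|\iota|-k$, so $k\le j$. The term is a rational function of $\xi=\nabla\Psi$ of degree $-1-j-k\ge-1-2j$, with smooth coefficients and an even power of $|\xi|$ as denominator. Hence $r_j\in\mathcal S_{2j+1}$. Substituting $\xi=\lambda\nabla\Psi$ in \eqref{symb} gives the stated $r_0$.

For the remainder, cover $\mathcal B$ by $O(\ell)$ discs with centres $x_i\in\mathcal B$ and radii $cU_i$, where $U_i=U(x_i)$. Take a subordinate partition of unity $a_i$ with derivatives bounded at these scales. For small $c$, the gradient $\nabla\Psi$ is nearly constant on each doubled disc. Hence all points of a disc with $\Psi\in I$ belong to $\mathcal B$.

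Substitute $x=x_i+U_i\tilde x$. The phase becomes a constant plus $\lambda U_i^2\tilde\Psi$, where $\tilde\Psi$ is bounded in $C^\infty$ on the doubled disc and $|\nabla\tilde\Psi|\ge\frac12$ there. The symbol becomes $\mathsf r(x_i+U_i\tilde x,\xi/U_i)$. On $|\xi|\ge1$ this symbol and its homogeneous expansion satisfy uniform estimates. The frequencies $|\xi|\le2$ contribute less than any negative power of $|\lambda|U_i^2$, since the phase is nonstationary and $R$ is bounded on $L^2$. It follows that
\[
\Big\|R(a_ie^{i\lambda\Psi})-e^{i\lambda\Psi}\sum_{j\le J}(i\lambda)^{-1-j}R_ja_i\Big\|\le C(|\lambda|U_i^2)^{-J-1}
\]
for $|\lambda|U_i^2\ge1$. For $0<|\lambda|U_i^2<1$, each term on the left satisfies this bound separately. Multiply by $(i\lambda)^{J+1}\hat f(\lambda)$, integrate in $\lambda$ and sum over the discs. Since $U_i^2\ge c\eta$ and $\int|\hat f|\le C\eta^{-1/2}[f]_1$, we obtain \eqref{exp}.
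\end{proof}

\begin{lem}\label{critical}
Let $\varepsilon>0$. For small $\delta$ there are $\lesssim\delta^{-\varepsilon/2}$ linear conditions under which every $\psi\in\mathcal U_\delta$ satisfies $\|\psi\|_{L^2(D_\rho)}\le\varepsilon$.
\end{lem}
\begin{proof}
Choose $\varrho\in C_c^\infty(D)$ equal to one near $\overline{D_{5\rho}}$, and put $\phi=\Lambda(\varrho\psi)$. With norms taken on $\mathbb R^2$,
\[
\|\phi\|_{-1}\le C,\qquad\|\phi\|_1\le C/\delta.
\]
For $v\in H_0^1(D_{5\rho})$, use \eqref{U2} with $\theta=\varrho\Lambda^{-1}v$. The kernel of $\Lambda^{-1}$ is smooth off the diagonal, so $\|[N,\varrho]\Lambda^{-1}v\|\le C\|v\|_{-1}$. Thus \eqref{conj} gives
\begin{equation}\label{K}
|(\phi,(L+R)v)|\le C\big(\|v\|_{-1}+\delta\|v\|_1\big).
\end{equation}

\emph{Step 1: $\phi$ is nearly constant on streamlines.} Since $|(\phi,Rv)|\le C\|v\|$, inequality \eqref{K} implies $|(\phi,Lv)|\le C(\|v\|+\delta\|v\|_1)$. Let $\Phi_t$ be the flow of $w$, which preserves area and the set $D_{5\rho}$. For $|t|\le1$ put $e=\phi\circ\Phi_t-\phi$. Integration in time gives
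\[
|(e,v)|\le C\big(\|v\|+\delta\|v\|_1\big).
\]
Take $v=\varrho_1^2e$, where $\varrho_1\in C_c^\infty(D_{5\rho})$ equals one on $D_{4\rho}$. Then $\delta\|v\|_1\le C$, so $\|\varrho_1e\|\le C$. Telescoping yields
\[
\|\phi\circ\Phi_t-\phi\|_{L^2(D_{4\rho})}\le C(1+|t|)\qquad(t\in\mathbb R).
\]

Fix a band $\mathcal B$ as above and put $\omega=\sup_{\mathcal B}U$. Choose a gradient line $x(y)$ with $\Psi(x(y))=y$ and $|x'(y)|\le C/\omega$. At a centre any gradient line will do. At a saddle take one through a fixed regular point of the separatrix. Define
\[
F(y)=\int_0^1\phi\big(\Phi_t(x(y))\big)\,dt,\qquad y\in I.
\]
The map $(y,t)\mapsto\Phi_t(x(y))$ preserves area and has bounded multiplicity on $I\times(0,1)$. Hence
\begin{equation}\label{F}
\|F'\|\le\frac C{\omega\delta},\qquad
\|\phi-F\circ\Psi\|_{L^2(\mathcal B)}^2\le C\int_{|t|\le C\ell}\|\phi\circ\Phi_t-\phi\|^2_{L^2(\mathcal B)}\,dt\lesssim1.
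\end{equation}

\emph{Step 2: an equation for $F$.} We verify the hypotheses of Lemma \ref{oned} for
\[
G=\eta^{1/2}F,\qquad s=1,\qquad K=1,\qquad\mu=\delta\omega\eta^{-3/2},\qquad\Theta=\delta^{-5}.
\]
The bound $\|\partial G\|\le C/\mu$ is contained in \eqref{F}. For $f\in C_c^\infty(I)$ let $v=U^{-2}\,(f/\overline{U^{-2}})\circ\Psi$. By \eqref{band} and Lemma \ref{aver}, $\|v\|_1\lesssim\eta^{-1/2}[f]_1$. Since $\int Ff\,dy=(F\circ\Psi,v)$, the bounds \eqref{F} and $\|\phi\|_{-1}\le C$ give the first part of \eqref{G1}.

Next take $v=f^{(J+1)}\circ\Psi$ in \eqref{K}. Then $Lv=0$, and by \eqref{neg} and Poincar\'e's inequality
\[
\|v\|_{-1}\lesssim\eta^{-1/2}\|f^{(J)}\|,\qquad\|v\|_1\lesssim\omega\|f^{(J+2)}\|.
\]
Expand $Rv$ by Lemma \ref{wkb}, and use $\|\phi\|\le C/\delta$ for the remainder. In the other terms replace $\phi$ by $F\circ\Psi$. By \eqref{F}, the error made in the $j$th term is
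\[
\lesssim\|r_jf^{(J-j)}\circ\Psi\|\lesssim\eta^{-j-1/2}\|f^{(J-j)}\|\lesssim\eta^{-1/2}\|f^{(J)}\|.
\]
Therefore
\[
\Big|\int F\sum_{j=0}^J\bar r_jf^{(J-j)}dy\Big|\lesssim\eta^{-1/2}\|f^{(J)}\|+\delta\omega\|f^{(J+2)}\|+\delta^{-1}\eta^{-J-3/2}[f]_1.
\]
Multiply by $\eta^{J+1/2}/\chi_\eta$ and recall that $\eta\ge\delta^4$. The result is \eqref{G2} with $c_j=\eta^j\bar r_j/\chi_\eta$. Lemma \ref{aver} gives $|\partial^ic_j|\lesssim1$, and \eqref{id2} gives $|c_0|=2|\chi|/\chi_\eta\ge c$.

Put $M=\delta^{-\varepsilon/2}$ and fix $J$ so large that $\delta^{-5}M^{-J}\le M^{-1/2}$. The conditions of Lemma \ref{oned} are linear in $\psi$. Under them $\zeta F=\eta^{1/2}g'$ with $\|g\|\lesssim M^{-1/2}$, and \eqref{neg} yields
\begin{equation}\label{small}
\|(\zeta F)\circ\Psi\|_{-1}\lesssim M^{-1/2}.
\end{equation}

\emph{Step 3: summation.} Apply Step 2 to the $O(\ell)$ bands with $\eta=2^{-i}\rho\ge\delta^4$, using a dyadic partition of unity $\zeta$ in $|y|$. This gives
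\[
\phi=\phi_{\rm in}+\phi_{\rm out}+\sum_{\mathcal B}\zeta(\Psi)(\phi-F\circ\Psi)+\sum_{\mathcal B}(\zeta F)\circ\Psi.
\]
Here $|\phi_{\rm in}|\le|\phi|$, and $\phi_{\rm in}$ is supported in $D_{C\delta^4}$, which has area $\lesssim\delta^4$. Since $\|\phi\|_{L^4}\le C/\delta$, we get $\|\phi_{\rm in}\|\lesssim1$. The term $\phi_{\rm out}$ is $\phi$ times a fixed smooth function that vanishes on $D_{2\rho}$.

Let $\varrho_2\in C_c^\infty(D_{2\rho})$ equal one on $D_\rho$. Apply $\varrho_2\Lambda^{-1}$, which is smoothing on $\phi_{\rm out}$. By \eqref{F} and \eqref{small},
\[
\varrho_2\psi=\psi_1+\psi_2,\qquad\|\psi_1\|_1\lesssim1,\qquad\|\psi_2\|\lesssim M^{-1/2}.
\]
Expand $\varrho_2\psi$ in a Fourier series on a square containing $D$. Require that the $O(M)$ coefficients with frequency at most $M^{1/2}$ vanish. Then $\|\varrho_2\psi\|\lesssim M^{-1/2}$, which tends to zero with $\delta$.
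\end{proof}

\begin{thm}\label{width}
Let $\Psi$ be admissible of order $m$ and let $\varepsilon>0$. For all small $\delta$ there is a subspace $Y_\delta\subset H^2(D)$ of codimension at most $\delta^{-2\vartheta_m-\varepsilon}$ such that $\|\psi\|\le\varepsilon$ for all $\psi\in Y_\delta\cap\mathcal U_\delta$.
\end{thm}
\begin{proof}
The sets $D_\rho$ and finitely many compact bands cover $\overline D$. Apply Lemmas \ref{regular} and \ref{critical} with a smaller $\varepsilon$.
\end{proof}

\section{Singular value distribution of the preconditioned matrix}\label{S4}

We use $H^2$ regularity for the Neumann and Stokes problems. We also use the Ne\v cas inequality $\|q\|\le C\|\nabla q\|_{-1}$ for $q\in L^2(D)$ of mean zero; see \cite{GR}.

\begin{lem}\label{discrete}
Let $u\in V_h$ and $p\in P_h$.
\begin{enumerate}
\item[(a)] If $|\mathfrak a(u,v)-(p,\dv v)|\le\varsigma\|\nabla v\|$ for all $v\in V_h$, then $\|Lu+\nabla p\|_{-1}\le C(\varsigma+\nu\|\nabla u\|)$.
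\item[(b)] Let $g$ be the $L^2$ projection of $\dv u$ onto $P_h$. There is a decomposition $u=\nabla^\perp\psi+\nabla\varphi+\nabla\varphi'$, linear in $u$, with $\psi$ constant on each boundary component and
\[
\|\psi\|_2\le C\|\nabla u\|,\qquad\|\varphi\|_2\le C\|g\|,\qquad\|\nabla\varphi'\|\le C\nu\|\nabla u\|.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $v\in H^1_0(D)^2$,
\[
\langle Lu+\nabla p,v\rangle=(Lu,v-\Pi_hv)+\mathfrak a(u,\Pi_hv)-(p,\dv\Pi_hv)-\nu(\nabla u,\nabla\Pi_hv).
\]
Together with \eqref{fe} and $h\le\nu$, this gives (a).

For (b), let $\varphi$ and $\varphi'$ be the mean zero solutions of $\Delta\varphi=g$ and $\Delta\varphi'=\dv u-g$ with homogeneous Neumann conditions. Since $\dv u-g$ is orthogonal to $P_h$, we have $\|\nabla\varphi'\|^2\le Ch\|\nabla u\|\|\nabla\varphi'\|$. The field $u-\nabla\varphi-\nabla\varphi'$ is divergence free and tangent to $\partial D$. It therefore has a stream function $\psi$, which we normalize to vanish on the outer boundary.
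\end{proof}

\begin{thm}\label{upper}
Let $\Psi$ be admissible of order $m$, let \eqref{fe} and \eqref{shift} hold, and let $\varepsilon>0$. For $0<h\le\nu\le1$ there is an integer $n\le C\nu^{-\vartheta_m-\varepsilon}$ such that
\[
\sigma_1(\mathcal T^{-1})\le C/\nu,\qquad\sigma_{n+1}(\mathcal T^{-1})\le C.
\]
In particular, all but $n$ singular values of $\mathcal C$ lie in $[1/(1+C),1]$.
\end{thm}
\begin{proof}
Let $z=(u;p)\in Z$, and let $p_0$ be $p$ minus its mean. Put
\[
\delta=\sqrt\nu,\qquad E=\delta\|\nabla u\|+\|\mathcal Tz\|_\Omega.
\]
Since $p$ is $Q$-orthogonal to the constants, \eqref{shift} and \eqref{energy} give
\begin{equation}\label{zE}
\|z\|_\Omega\le C(E+\|p_0\|),\qquad E\le\|z\|_\Omega^{1/2}\|\mathcal Tz\|_\Omega^{1/2}+\|\mathcal Tz\|_\Omega.
\end{equation}
The two rows of $\mathcal Az=\Omega\mathcal Tz$ show that Lemma \ref{discrete} applies with $\varsigma\le C\delta E$ and $\|g\|\le CE$. In particular
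\begin{equation}\label{res}
\|Lu+\nabla p\|_{-1}\le C\delta E.
\end{equation}
The Ne\v cas inequality gives $\|p_0\|\le CE/\delta$. Then \eqref{zE} implies $\|z\|_\Omega\le C\nu^{-1}\|\mathcal Tz\|_\Omega$, which is the first claim.

For the second claim it suffices, by \eqref{zE}, to prove $\|p_0\|\le CE$ on a subspace of codimension $n$. By the first claim we may assume that $\nu$ is small. Decompose $u$ as in Lemma \ref{discrete}(b), and impose the finitely many conditions that make $\psi$ vanish on all of $\partial D$.

Let $W=\nabla L-L\nabla$, which is a first order differential operator. Put $\tilde p=p_0+L\varphi$, which has mean zero. By \eqref{res},
\begin{equation}\label{mom}
L\nabla^\perp\psi+\nabla\tilde p=f_1+f_2,\qquad\|f_1\|_1\le CE,\quad\|f_2\|_{-1}\le C\delta E,
\end{equation}
where $f_1=W\varphi$ and $f_2=Lu+\nabla p-L\nabla\varphi'$. We claim that
\begin{equation}\label{press}
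\|\tilde p\|\le C(\|\psi\|+E).
\end{equation}

Let $\pi$ be the mean zero solution of $\Delta\pi=\tilde p$ with homogeneous Neumann condition. Let $v_1$ be $\nabla\pi$ times a cutoff that equals one on $\partial D$, vanishes at distance $\delta^2$ from it, and has gradient $O(\delta^{-2})$. The trace inequality gives
\[
\|v_1\|\le C\delta\|\tilde p\|,\qquad\|\nabla v_1\|\le C\delta^{-1}\|\tilde p\|.
\]
Let $v_2\in H_0^1(D)^2$ minimize $\|\nabla v_2\|$ subject to $\dv v_2=\dv v_1$. Then $\|\nabla v_2\|\le C\|\nabla v_1\|$. If $q$ is the pressure of the Stokes problem with force $v_2$, then $\|v_2\|^2=-(q,\dv v_1)=(\nabla q,v_1)$. Hence $\|v_2\|\le C\|v_1\|$.

The field $v=\nabla\pi-v_1+v_2$ lies in $H_0^1(D)^2$ and has divergence $\tilde p$. Testing \eqref{mom} with it, and using $\delta\|\psi\|_2\le CE$, we get
\[
\|\tilde p\|^2\le|(L\nabla^\perp\psi,\nabla\pi)|+CE\|\tilde p\|.
\]
Since $\nabla^\perp\psi$ is orthogonal to gradients, $(L\nabla^\perp\psi,\nabla\pi)=(\nabla^\perp\psi,W\pi)$. As $\psi=0$ on $\partial D$, one more integration by parts bounds this by $C\|\psi\|\|\pi\|_2$. This proves \eqref{press}.

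By \eqref{mom} and \eqref{press}, the gradient $\nabla L\psi=L\nabla\psi+W\psi$ has $H^{-1}$ norm at most $C(\|\psi\|+E)$. The Ne\v cas inequality gives the same bound for $\|L\psi\|$. Testing \eqref{mom} with $\nabla^\perp\theta$ and using \eqref{weak} gives
\[
|(\psi,N\theta)|\le CE\big(\|\theta\|+\delta\|\theta\|_2\big).
\]
Thus $\psi\in C_0(\|\psi\|+E)\,\mathcal U_\delta$, with $C_0$ independent of $\varepsilon$. We may assume $C_0\varepsilon\le\frac12$. If we also require $\psi\in Y_\delta$, then Theorem \ref{width} gives $\|\psi\|\le E$. By \eqref{press}, $\|p_0\|\le CE$.
\end{proof}

The next two theorems use the following test functions. Fix a nonzero $f_0\in C_c^\infty(0,1)$. Given a $y$-interval of length $\eta$ and a number $k>0$, let $\mathcal F$ be the span of $\lfloor k\eta\rfloor$ translates of $f_0(ky)$, placed on consecutive subintervals of length $1/k$. For $f\in\mathcal F$ we have $\|f^{(j)}\|=C_jk^j\|f\|$ with fixed $C_j>0$.

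\begin{thm}\label{lower}
Let $\Psi\in\mathcal W$, let \eqref{fe} hold, and let $H=\alpha(A+A^T)$ and $Q=\beta M_p$. Suppose that $\chi$ has a zero of order at least $m\ge2$, possibly on $\partial D$. For every $\sigma>0$ there are $c,\nu_0>0$ such that, for $h\le\nu\le\nu_0$, at least $c\nu^{-\vartheta_m}$ singular values of $\mathcal C$ are at most $\sigma$. If $\chi$ vanishes on a band, the same holds with $c\nu^{-1/4}$.
\end{thm}
\begin{proof}
Work on a compact band containing the zero, and put $e=U/T$. By Lemma \ref{ident} we can choose smooth $a_1$ and then $a_2$ so that, for $\theta=U^{-1}g''(\Psi)+a_1g'(\Psi)+a_2g(\Psi)$,
\[
N\theta=e\,(d_0g'''+d_1g'')+b_1g'+b_0g.
\]
Here $d_0=-2\chi$, while $d_1(y)$, $b_1(x)$ and $b_0(x)$ are smooth. For compactly supported $g$, integration by parts gives
\[
0=(N\theta,\theta)=\int\Big(d_1-\tfrac12d_0'-d_0\oint ea_1\,dt\Big)|g''|^2dy+O(\|g\|_2\|g\|_1).
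\]
Taking rapidly oscillating $g$ shows that the bracket vanishes. Hence $|d_0|\le C\eta^m$ and $|d_1|\le C\eta^{m-1}$ on an interval of length $\eta$ adjacent to the zero.

For a small fixed $\epsilon>0$ put $k=\epsilon\nu^{-1/4}$ and $\eta^m=\epsilon^4/k$. Then $\dim\mathcal F\ge c\nu^{-\vartheta_m}$ for small $\nu$. The constants in the rest of the proof do not depend on $\epsilon$. Take $g=f''$ with $f\in\mathcal F$ and $\|f^{(4)}\|=1$. For $\psi\in H^2(D)$, in the notation of Lemma \ref{regular},
\[
(N\theta,\psi)=\int\big((d_0f^{(5)}+d_1f^{(4)})\psi_e+f'''\psi_{b_1}+f''\psi_{b_0}\big)\,dy.
\]
Two integrations by parts bound the last two terms by $Ck^{-3}\|\psi\|_2$. In the first term, replace $\psi_e$ by its piecewise linear interpolant on the subintervals. The error is at most $Ck\eta^mk^{-2}\|\psi\|_2$. Moving all derivatives off $f$ bounds what remains by $Ck^{-4}\|\psi\|_2$. Thus, for small $\nu$,
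\begin{equation}\label{quasi}
|(N\theta,\psi)|\le C\epsilon^2\sqrt\nu\,\|\psi\|_2.
\end{equation}

Put $u=\nabla^\perp\theta$. Then $\nu\|\nabla u\|\le C\nu k^2=C\epsilon^2\sqrt\nu$. Also, $Lu$ equals $-\kappa\nabla\Psi f^{(5)}(\Psi)$ up to a term bounded in $L^2$. Since $\oint\kappa^2dt>0$, testing with this leading term shows that $\|Lu\|_{-1}\ge c$.

Let $u_h=\Pi_hu$, so that $Bu_h=0$. If $v\in V_h$ and $Bv=0$, then Lemma \ref{discrete}(b) applies to $v$ with $\varphi=0$. Together with \eqref{weak}, \eqref{fe} and \eqref{quasi}, it gives
\[
|\mathfrak a(u_h,v)|\le C\epsilon^2\sqrt\nu\,\|\nabla v\|.
\]
Choose the mean zero $p_h\in P_h$ that minimizes the dual norm of $\mathfrak a(u_h,\cdot)-(p_h,\dv\cdot)$ on $V_h$. By duality this norm is at most $C\epsilon^2\sqrt\nu$. Hence $z=(u_h;p_h)\in Z$ satisfies $\|\mathcal Tz\|_\Omega\le C\epsilon^2$.

On the other hand, Lemma \ref{discrete}(a) and \eqref{fe} give $\|Lu+\nabla p_h\|_{-1}\le C\sqrt\nu$. Therefore $\|z\|_\Omega\ge\sqrt\beta\|p_h\|\ge c$. The map $f\mapsto z$ is thus linear and injective, and $\|\mathcal Cz\|_\Omega\le C\epsilon^2\|z\|_\Omega$ on its range. Choose $\epsilon$ with $C\epsilon^2\le\sigma$.

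If $\chi$ vanishes on a band, then $d_0=d_1=0$ there, and the same argument works with a fixed $\eta$.
\end{proof}

On quasi-uniform meshes, the scalar velocity shift of GSS is spectrally equivalent to a multiple of $M_u$. For such a shift, chirality does not prevent polynomial growth.

\begin{thm}\label{gss}
Let $\Psi\in\mathcal W$, let $H\succeq\alpha M_u$, and let $Q\succ0$ be arbitrary. Assume \eqref{fe}, and assume that $V_h$ becomes dense in $H^1_0(D)^2$ as $h\to0$. For every $\sigma>0$ there are $c,\nu_0>0$ such that, for $\nu\le\nu_0$ and $h\le h_0(\nu)$, at least $c\nu^{-1/2}$ singular values of $\mathcal C$ are at most $\sigma$.
\end{thm}
\begin{proof}
Use a fixed band near $\partial D$ and $k=\epsilon\nu^{-1/2}$. For $f\in\mathcal F$ put $u=\nabla^\perp(f(\Psi)/U)$ and $p=\kappa f(\Psi)$. The terms with $f'$ cancel in $Lu+\nabla p$. Hence $\tilde f=-\nu\Delta u+Lu+\nabla p$ satisfies
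\[
\|\tilde f\|\le C(\nu k^2+k^{-1})\|u\|\le C\epsilon^2\|u\|
\]
for small $\nu$. Let $z=(u_h;p_h)\in Z$ be the finite element solution with force $\tilde f$. As $h\to0$, we have $u_h\to u$ uniformly on the unit sphere of $\mathcal F$. For small $h$, therefore,
\[
\|\mathcal Cz\|_\Omega\le\|\mathcal Az\|_{\Omega^{-1}}\le\alpha^{-1/2}\|\tilde f\|\le C\epsilon^2\|z\|_\Omega.
\]
Since $\dim\mathcal F\ge ck$, a small fixed $\epsilon$ gives the result.
\end{proof}

\section{Convergence of the preconditioned GMRES method}\label{S5}

We use the following bound of Moret \cite{M}. If $\mathcal G$ is nonsingular, then $k$ steps of GMRES for $\mathcal G$ multiply the residual norm by at most
\begin{equation}\label{moret}
\prod_{j=1}^k\sigma_j(I-\mathcal G)\,\sigma_j(\mathcal G^{-1}).
\end{equation}

\begin{thm}\label{gmres}
Let $\Psi$ be admissible of order $m$, let \eqref{fe} and \eqref{shift} hold, and let $\varepsilon>0$ and $0<h\le\nu\le1$. Apply full GMRES in the $\Omega$-inner product to the consistent system $\mathcal K^{-1}\mathcal Az=\mathcal K^{-1}b$, from any initial guess. Then the residual norm is reduced by the factor ${\rm tol}\in(0,1)$ in at most
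\begin{equation}\label{count}
C\big(\nu^{-\vartheta_m-\varepsilon}+\log(1/{\rm tol})\big)
\end{equation}
steps. In the Euclidean inner product, the bound increases by at most $C\log{\rm cond}(\Omega)$.
\end{thm}
\begin{proof}
Put $\mathcal X=\mathcal T^{-1}$ and $\mathcal E=I-\mathcal C$. Then $\mathcal C=(I+\mathcal X)^{-1}$ and $\mathcal E=\mathcal X\mathcal C$. By \eqref{energy}, $(\mathcal Xz,z)_\Omega\ge0$, so
\[
\|\mathcal Cz\|_\Omega^2+\|\mathcal Ez\|_\Omega^2\le\|z\|_\Omega^2.
\]
Take $n$ from Theorem \ref{upper}, used with $\varepsilon/2$, so that $\sigma_{n+1}(\mathcal X)\le C_1$. Then
\[
\sigma_1(\mathcal E)\le1,\qquad\sigma_{n+1}(\mathcal E)\le q:=C_1(1+C_1^2)^{-1/2}<1.
\]
Fix an integer $l\geq1$ with $2(1+C_1)^2q^l\le\frac12$, and let $\mathcal G=I-\mathcal E^l$. We have
\[
(\mathcal Gz,z)_\Omega\ge\tfrac12\big(\|z\|_\Omega^2-\|\mathcal E^lz\|_\Omega^2\big)\ge\tfrac12\|\mathcal Cz\|_\Omega^2.
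\]
By the min-max principle, $\sigma_j(\mathcal G^{-1})\le2(1+\sigma_j(\mathcal X))^2$. Horn's inequality gives $\prod_{j\le k}\sigma_j(\mathcal E^l)\le q^{l(k-n)}$ for $k\ge n$.

The matrix $\mathcal G$ is a polynomial in $\mathcal C$ of degree $l$ without constant term. Hence $lk$ steps for $\mathcal C$ are at least as effective as $k$ steps for $\mathcal G$. By \eqref{moret}, they multiply the residual norm by at most $(C\nu^{-2})^n2^{-(k-n)}$. This proves \eqref{count}. Passing to the Euclidean norm multiplies the residual bound by at most ${\rm cond}(\Omega)^{1/2}$.
\end{proof}

\begin{cor}\label{AL}
Let $\Psi$ be admissible of order $m$, let \eqref{fe} hold with $0<h\le\nu\le1$, and fix $\gamma>0$. The bound \eqref{count} holds for full GMRES in the $M_p$-inner product, on mean zero pressures, applied to the preconditioned augmented Lagrangian Schur complement
\[
\gamma M_p^{-1}B(A+\gamma B^TM_p^{-1}B)^{-1}B^T.
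\]
\end{cor}
\begin{proof}
Take $H=A+A^T$ and $Q=\gamma^{-1}M_p$, and let $S=BA^{-1}B^T$. The compression of $\mathcal T^{-1}$ to mean zero pressures is $\mathcal X_p=(\gamma M_p^{-1}S)^{-1}$. Its symmetric part is positive semidefinite, and its singular values do not exceed those of $\mathcal T^{-1}$. By the Woodbury identity, the displayed matrix equals $(I+\mathcal X_p)^{-1}$. The proof of Theorem \ref{gmres} applies with $\mathcal X_p$ in place of $\mathcal X$.
\end{proof}

We finally show that the best case, $m=1$, is the typical one.

\begin{thm}\label{generic}
Suppose that no component of $\partial D$ is a circle. Then $\mathcal W$ contains an open dense set of functions that are admissible of order $1$. For each of these winds and every $\varepsilon>0$, the iteration bound of Theorem \ref{gmres} and Corollary \ref{AL} is
\[
C\big(\nu^{-\varepsilon}+\log(1/{\rm tol})\big).
\]
\end{thm}
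\begin{proof}
Condition (a) of Definition \ref{adm} is open and dense \cite{H}.

\emph{Critical points.} Near a critical point write $\Psi=\Psi_2+\Psi_3+\Psi_4+\cdots$ in homogeneous Taylor polynomials, omitting the constant, and put $w_2=\nabla^\perp\Psi_2$. Take Morse coordinates $\tilde x=x+O(|x|^2)$ with $\Psi=\Psi_2(\tilde x)$. They can be chosen to depend continuously on $\Psi$, with quadratic terms that depend only on $\Psi_2$ and $\Psi_3$. In these coordinates, $r_0$ times the Jacobian equals $h_{-1}+h_0+O(|\tilde x|)$, where
\[
h_{-1}=\frac{3\Psi_3(w_2)}{|w_2|^4},\qquad h_0=\frac{\nabla^3\Psi_4(w_2,w_2,w_2)}{2|w_2|^4}+\tilde h_0.
\]
Here $h_{-1}$ is odd of degree $-1$, $h_0$ is even of degree $0$, and $\tilde h_0$ depends only on $\Psi_2$ and $\Psi_3$. We insert this expansion in \eqref{id2} and let $y\to0$. There are three cases.

At a centre, $-2\chi$ tends to the time integral of $h_0$ over an orbit of $w_2$. After a small perturbation and a rotation, $\Psi_2=\pm(ax_1^2+bx_2^2)/2$ with positive $a\ne b$. Adding $x_1^3x_2$ to $\Psi_4$ changes the limit by a nonzero multiple of
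\[
\int_0^{2\pi}\frac{(\sin^3t\cos t)'\,dt}{(a\cos^2t+b\sin^2t)^2}=4(b-a)\int_0^{2\pi}\frac{\sin^4t\cos^2t\,dt}{(a\cos^2t+b\sin^2t)^3}\ne0.
\]

At a one-sided end, $-2|y|^{1/2}\chi$ tends to the time integral of $h_{-1}$ over one branch of $|\Psi_2|=1$. On this branch $w_2$ stays in an open half-plane. Adding to $\Psi_3$ the cube of a linear form that is positive on this half-plane changes the limit. The limit for the other lobe is the negative of this one.

At the balanced end of a saddle, the contribution of $h_{-1}$ cancels. Let $e_\pm$ be unit eigenvectors of the linear field $w_2$, with eigenvalues $\pm\lambda$, $\lambda>0$. In its two passages the streamline spends a total time $\lambda^{-1}\log(1/|y|)+O(1)$ near each eigenline. Hence
\[
\frac{-2\chi}{\log(1/|y|)}\to\frac{h_0(e_+)+h_0(e_-)}\lambda.
\]
The quartic term enters this limit as $12\lambda^{-2}(\Psi_4(e_+)-\Psi_4(e_-))$.

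Thus arbitrarily small local changes of $\Psi_2$, $\Psi_3$ and $\Psi_4$, in this order, make all these limits nonzero. This gives condition (b). The limits are continuous in $\Psi$ and are attained locally uniformly in $\Psi$. Their nonvanishing is therefore an open condition, and it keeps the zeros of $\chi$ locally uniformly away from the critical ends.

\emph{Regular streamlines.} Let $\Gamma$ be a closed streamline at the level $y_0$. Replace $\Psi$ by $\Psi+\tau(\Psi-y_0)g$, where $g$ is smooth, supported near $\Gamma$, and equal to $\kappa_s$ on $\Gamma$. The curve $\Gamma$ remains a streamline, and its speed becomes $(1+\tau g)U$. Since $\chi=-\oint U^{-1}\kappa_s\,ds$,
\begin{equation}\label{var}
\frac{d\chi}{d\tau}\Big|_{\tau=0}=\oint_\Gamma U^{-1}\kappa_s^2\,ds.
\end{equation}
This is positive unless $\Gamma$ is a circle. Applied to the boundary components, it lets us arrange that $\chi\ne0$ on $\partial D$. All zeros of $\chi$ then lie in a compact family of interior regular streamlines, and this persists under small perturbations.

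At regular points, the equations $\kappa_s=\kappa_{ss}=\kappa_{sss}=0$ define a submanifold of codimension three in the space of $5$-jets of $\Psi$. Indeed, $\partial_s^j\kappa$ equals $U^{-1}\nabla^{j+2}\Psi(\bt,\dots,\bt)$ plus terms with fewer derivatives. By Thom's transversality theorem \cite{H}, after a small interior perturbation no streamline of the compact family is a circle.

By \eqref{var} and compactness, finitely many perturbations with parameters $\tau_1,\dots,\tau_j$ then make $\chi$ a submersion in $(y,\tau_1,\dots,\tau_j)$ over this family, for small parameters. By Sard's theorem, almost every small parameter gives only simple zeros. Given the preceding conditions, having only simple zeros is an open condition. This proves (c) with $m=1$, and $\vartheta_1=0$.
\end{proof}

The following examples show that neither genericity nor the condition on the boundary can be dropped from the subpolynomial bound on the number of small singular values. In both, the shifts are those of Theorem \ref{lower}.

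\begin{example}
Suppose that $D$ and $\Psi$ are invariant under a reflection. The reflection maps each streamline near the outer boundary onto itself. It preserves $\kappa$ and $U$ and reverses the orientation, so $\chi$ vanishes on this band. Hence there are at least $c\nu^{-1/4}$ small singular values. If the boundary has no circular component, an arbitrarily small smooth change of the wind reduces their number to $O(\nu^{-\varepsilon})$.
\end{example}

\begin{example}
Suppose that a boundary component is a circle, of radius one after scaling, and let $\Psi\in\mathcal W$ be arbitrary. Write $V(s)=1/U$ on the circle. In polar coordinates the nearby streamlines have radius $1+\epsilon V(s)+O(\epsilon^2)$, where $\epsilon=\pm(y-y_0)$. Their curvature is $\pm(1-\epsilon(V+V''))+O(\epsilon^2)$. Consequently
\[
\chi=\pm\epsilon\oint(V+V'')V'\,ds+O(\epsilon^2)=O(\epsilon^2).
\]
In such a domain, every wind in $\mathcal W$ gives at least $c\nu^{-1/8}$ small singular values.
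\end{example}

\section{Conclusion}\label{S6}

For admissible planar winds and meshes with $h\le\nu$, the order of vanishing of the chirality determines the exponent with which the number of small singular values of the MGSS preconditioned matrix grows. In smooth domains without circular walls this exponent is generically zero. Full GMRES with fixed parameters then needs fewer steps than any power of the Reynolds number, and the same holds for the augmented Lagrangian Schur complement. A fixed mass matrix shift leaves at least $c\nu^{-1/2}$ small singular values on fine meshes, which supports the choice $H=\alpha(A+A^T)$ made in \cite{SR}.

The constants depend on the wind, and the lower bounds count singular values rather than GMRES steps. The analysis does not cover corners, walls at rest, winds that depend on $\nu$, restarts or inexact inner solves. In particular, the lid-driven cavity computations of \cite{SR} lie outside its hypotheses.

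\end{document}
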